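# The Convexity Principle in Probability: An Approximate Prékopa Theorem for Weakly Convex Set-Valued Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract:** Polyak's convexity principle, in the set-valued form due to Ngai and Han, concerns the points $y$ for which $y\in F(x)$ is solvable in a small ball. We study the probability that $y\in F(\xi)$, where $F$ is a closed $\rho$-weakly convex multifunction from a separable Hilbert space to a Banach space and $\xi$ is $\sigma$-strongly log-concave. Between points where the inclusion holds with margin $s$ with a fixed positive probability, we prove Prékopa's log-concavity inequality up to a relative error $\exp(-(1-o(1))s/\rho\sigma^2)$, as $s/\rho\sigma^2\to\infty$. The exponent is optimal, no dimension enters, and $\xi$ need not lie in a small ball. For isotropic Gaussian noise and a uniform descent direction, we obtain an additive error whose optimal exponent is given by the radius in the convexity principle. We also bound the duality gap of regular chance-constrained local programs with such a margin.

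**Key words:** *convexity principle, weak convexity, log-concavity, chance constraint, local programming*

**Mathematics Subject Classification:** *49J53, 52A40, 90C15, 90C26*

## 1 Introduction and Preliminaries

Polyak [16] discovered that a $C^{1,1}$ mapping between Hilbert spaces sends small balls centered at a regular point onto convex sets. Uderzo [19] treated smooth perturbations of convex multifunctions. Ngai and Han then obtained the following result.

**Theorem 1.1** ([14]). *Let $F$ be a closed multifunction from a Hilbert space to a Banach space, $\rho$-weakly convex near $a$, and let $b\in F(a)$. Suppose that near $(a,b)$ the inner norms of the inverse contingent derivatives of $F$ have supremum less than $M$. Then $F(B[a,\varepsilon])\cap B[b,\varepsilon']$ is convex, provided that $\varepsilon\le 1/(M\rho)$ and that $\varepsilon,\varepsilon'$ are small relative to the neighborhoods in the hypotheses.*

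Weakly convex programs therefore behave like convex ones on small balls. When $x$ is an uncertain parameter, the theorem describes the values $y$ that are *possible*. Stochastic programming needs the values that are *likely*, that is, the upper level sets of
$$p(y)=\mathbb P\{y\in F(\xi)\}.$$
If $F$ has a convex graph and $\xi$ is log-concave, then $p$ is log-concave by Prékopa's theorem [17]. Beyond this case there are theorems on convexity at high probability levels [1, 10, 11, 20]. To our knowledge, they require constraints that are convex in $\xi$, or separable constraints with specified marginals and dependence.

For a weakly convex $F$, the event $\{y\in F(\xi)\}$ can be nonconvex and even disconnected. Moreover, a Gaussian vector in $\mathbb R^n$ with covariance $\sigma^2I$ lies at distance about $\sigma\sqrt n$ from its mean, so in high dimension it is far outside the ball of Theorem 1.1.

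We show that Prékopa's inequality nevertheless holds to exponential accuracy. Let $F$ be closed and $\rho$-weakly convex, and let $\xi$ be $\sigma$-strongly log-concave. Assume the Slater condition $\mathbb P\{B[y_i,s]\subseteq F(\xi)\}\ge q>0$ for $i=0,1$, and put
$$L=\frac{s}{\rho\sigma^2},\qquad \lambda=2+\log\frac1q,\qquad \theta=\exp\big(-L+6\sqrt{\lambda L}\big). \tag{1.1}$$
Our main result, Theorem 3.1, gives
$$p((1-t)y_0+ty_1)\ge(1-\theta)\,p(y_0)^{1-t}p(y_1)^t .$$
The error cannot be removed, and the coefficient of $L$ cannot be improved. The margin excludes equality constraints, and it cannot be replaced by the regularity assumed in Theorem 1.1 (Example 3.4).

Section 2 proves an exact inequality on finite-dimensional balls when the margin is large enough. It uses the $L^2$ approach to Prékopa's theorem [7], retaining the Hessian term as in [6], together with a transport inequality from [5]. Section 3 reduces the general problem to dimension four by the bisection method of Gromov–Milman [9] and Lovász–Simonovits [13], in the form given by Fradelizi and Guédon [8]. In dimension four, almost all the mass does lie in a small ball. Section 4 treats local programming.

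Throughout, $X$ is a separable real Hilbert space and $Y\neq\{0\}$ is a real Banach space. Closed balls are written $B[x,r]$, and $B_Y$ is the closed unit ball of $Y$. A multifunction is *closed* if its graph is closed. The numbers $\rho,\sigma,s$ are positive, $q\in(0,1]$, and $L,\lambda,\theta$ in Sections 3 and 4 are given by (1.1).

**Definition 1.2.** A multifunction $F:X\rightrightarrows Y$ is *$\rho$-weakly convex* if, for all $x_0,x_1\in X$ and $t\in(0,1)$,
$$(1-t)F(x_0)+tF(x_1)\subseteq F((1-t)x_0+tx_1)+\frac\rho2t(1-t)\|x_0-x_1\|^2B_Y. \tag{1.2}$$
A function $g:X\times[0,1]\to[-\infty,+\infty]$ is a *$\rho$-family* if $g(x,t)+\frac\rho2\|x\|^2$ has a convex epigraph. We write $g_t=g(\cdot,t)$.

It is enough to have (1.2) on a closed convex set carrying the law of $\xi$, since one can put $F=\emptyset$ outside it. The basic example is $F(x)=(f_1(x),\dots,f_m(x))+\mathbb R^m_+$, with the maximum norm and each $f_j+\frac\rho2\|\cdot\|^2$ convex.

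**Definition 1.3.** A Borel measure $\omega$ is *log-concave* if $\omega((1-t)A+tB)\ge\omega(A)^{1-t}\omega(B)^t$ for compact $A,B$ and $t\in(0,1)$. A probability measure $\mu$ is *$\sigma$-strongly log-concave* if $e^{\|x\|^2/2\sigma^2}\mu$ is log-concave.

This class contains the Gaussian measures on $X$ with covariance at most $\sigma^2I$ and their conditionings on closed convex sets. We use four known facts.

**(F1)** ([3, 4]) Log-concavity of probability measures is preserved by weak limits, continuous linear images, and conditioning on closed convex sets. A probability measure on $\mathbb R^d$ is log-concave if and only if it has a density $e^{-U}$ on the affine hull of its support, with $U$ convex and lower semicontinuous.

**(F2)** ([2, 12]) If $\mu$ is $1$-strongly log-concave on $\mathbb R^d$ with barycenter $0$, then $\mu\{\|x\|>\sqrt d+u\}\le e^{-u^2/2}$ for $u\ge0$.

**(F3)** ([5]) Let $\mu=e^{-V}dx$ be a probability measure on $\mathbb R^d$, with $V$ smooth and $\nabla^2V\ge I$. Let $f,h$ be compactly supported probability densities with respect to $\mu$, with $f\in C^1$. The Brenier map $T$, which sends $f\mu$ to $h\mu$, satisfies
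$$\int h\log h\,d\mu\ge\int f\log f\,d\mu+\int\langle\nabla f,Tx-x\rangle\,d\mu+\frac12\int\|Tx-x\|^2f\,d\mu .$$

**(F4)** (Prékopa–Leindler, [17]) Let $t_1,\dots,t_N>0$ have sum $1$. If nonnegative Borel functions on $\mathbb R^d$ satisfy $h(\sum t_ix_i)\ge\prod f_i(x_i)^{t_i}$ for all $x_i$, then $\int h\ge\prod(\int f_i)^{t_i}$.

## 2 An Exact Inequality on Balls

In convex programming, a Slater point bounds the Lagrange multiplier. In the next lemma, a Slater set bounds a multiplier $w$ as a quadratic form. Matrices carry the Hilbert–Schmidt norm.

**Lemma 2.1.** *Let $\mu$ be as in (F3), let $\lambda\ge2$, and let $S$ be compact with $\mu(S)\ge e^{-\lambda}$. Let $\psi$ be smooth and $w$ continuous, with*
$$\langle\nabla\psi(x),x-z\rangle\ge\lambda w(x)\qquad(x\in\mathbb R^d,\ z\in S). \tag{2.1}$$
*Then every smooth compactly supported vector field $v$ satisfies*
$$\int w\|v\|^2e^{-\psi}d\mu\le\int\big(\|v\|^2+\|Dv\|^2\big)e^{-\psi}d\mu .$$

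*Proof.* Normalize $v\ne0$ so that $f=\|v\|^2e^{-\psi}$ has $\mu$-integral $1$. Apply (F3) with $h=1_S/\mu(S)$. Since $\int f\log f\,d\mu\ge0$,
$$\lambda\ge\int\Big(\langle\nabla f,Tx-x\rangle+\frac12\|Tx-x\|^2f\Big)d\mu .$$
The integrand vanishes where $f=0$. Almost everywhere else $Tx\in S$, so by (2.1) the integrand is at least
$$e^{-\psi}\Big(\lambda w\|v\|^2-2\|Dv\|\,\|v\|\,\|Tx-x\|+\frac12\|v\|^2\|Tx-x\|^2\Big)\ge e^{-\psi}\big(\lambda w\|v\|^2-2\|Dv\|^2\big).$$
Integrate and divide by $\lambda\ge2$. □

**Theorem 2.2.** *Let $\mu$ be a probability measure on $\mathbb R^d$ with density proportional to $e^{-\|x\|^2/2-U}$, where $U$ is convex, lower semicontinuous, and equal to $+\infty$ outside $B[0,R]$. Let $g$ be a $1$-family, and let*
$$\lambda\ge2,\qquad 0<r\le R,\qquad L>\lambda+\tfrac12(R+r)^2 .$$
*For $i=0,1$, let $A_i\subseteq\{g_i\le0\}$ and $S_i\subseteq\{g_i\le-L\}\cap B[0,r]$ be compact, with $\mu(S_i)>e^{-\lambda}$. Then*
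$$\mu(C)\ge\mu(A_0)^{1-t}\mu(A_1)^t$$
*for every $t\in(0,1)$ and every Borel set $C\supseteq\{g_t\le0\}$.*

*Proof. Step 1: regularization.* Let $\Gamma$ be the convex hull of the points
$$(x,i,\tfrac12\|x\|^2),\ x\in A_i,\qquad (z,i,\tfrac12\|z\|^2-L),\ z\in S_i\qquad(i=0,1).$$
It is compact. Hence $\ell(x,t)=\inf\{u:(x,t,u)\in\Gamma\}$ is proper, convex and lower semicontinuous on $\mathbb R^{d+1}$. The function $\hat g=\ell-\frac12\|x\|^2$ satisfies $\hat g\ge g$ for $t\in[0,1]$, and $\hat g_i\le0$ on $A_i$.

Choose $R_1>R$ with $L\ge\lambda+\frac12(R_1+r)^2$, and put $S_t=(1-t)S_0+tS_1$. For $z\in S_i$ we have $\ell(z,i)+R_1\|z\|\le-\lambda-\frac12R_1^2$. By convexity,
$$\hat g(z,t)\le-\lambda-\tfrac12(R_1+\|z\|)^2\qquad(z\in S_t). \tag{2.2}$$
Also, $\mu(S_t)\ge\min_i\mu(S_i)>e^{-\lambda}$ by (F1).

Write $\ell=\sup_ja_j$ with a sequence of affine functions, and set
$$\ell_k=\frac1k\log\Big(\frac1k\sum_{j\le k}e^{ka_j}\Big).$$
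Each $\ell_k$ is smooth and convex, with bounded first and second derivatives. Moreover, $a_1-1\le\ell_k\le\ell$ and $\ell_k\to\ell$ pointwise. Approximate $U$ by functions $U_k$ in the same way. By dominated convergence, the probability measures $\mu_k$ proportional to $e^{-\|x\|^2/2-U_k}dx$ tend to $\mu$ in total variation.

Fix $k$ so large that $\mu_k(S_t)\ge e^{-\lambda}$ for all $t\in[0,1]$. The function $G=\ell_k-\frac12\|x\|^2$ also satisfies (2.2).

*Step 2: penalization.* Let $\phi$ be smooth and convex, zero on $(-\infty,0]$ and positive on $(0,\infty)$, with $\phi'$ and $\phi''$ bounded. Let $\chi$ be a multiple of $\phi(\|x\|^2-R^2)$ so large that
$$\chi(x)\ge\tfrac12(\sup\phi')(\|x\|+R)^2\qquad(\|x\|\ge R_1).$$
The function $\chi$ is convex, independent of $k$, and zero on $B[0,R]$.

Fix $t$, and put $\psi=\phi(G_t)+\chi$ and $w=\phi'(G_t)$. Note that $w\ge0$ and $wG_t\ge0$. For $z\in S_t$, the convexity of $\ell_k$ and $\chi$, together with (2.2), gives
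$$\begin{aligned}
\langle\nabla\psi(x),x-z\rangle&\ge w(x)\big(G_t(x)-G_t(z)-\tfrac12\|x-z\|^2\big)+\chi(x)\\
&\ge\lambda w(x)+\tfrac12w(x)\big((R_1+\|z\|)^2-\|x-z\|^2\big)+\chi(x)\\
&\ge\lambda w(x).
\end{aligned}$$
The last step uses the triangle inequality if $\|x\|\le R_1$, and the choice of $\chi$ otherwise. Thus Lemma 2.1 applies to $\mu_k$, $S_t$, $\psi$ and $w$.

*Step 3: the second derivative.* Put
$$W(x,t)=\tfrac12\|x\|^2+U_k(x)+\chi(x)+\phi(G(x,t)),\qquad\Psi(t)=-\log\int e^{-W(x,t)}dx .$$
Fix $t\in(0,1)$. Let $\pi$ be the probability measure proportional to $e^{-W(x,t)}dx$, and let $h=\partial_tW-\int\partial_tW\,d\pi$. Since $\partial_tW$ and $\partial_t^2W$ are bounded,
$$\Psi''(t)=\int(\partial_t^2W-h^2)\,d\pi .$$

For $u\in C_c^\infty(\mathbb R^d)$, set $\mathcal Au=\Delta u-\langle\nabla_xW,\nabla u\rangle$. Integration by parts gives
$$\int h\,\mathcal Au\,d\pi=-\int\langle\nabla h,\nabla u\rangle d\pi,\qquad
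\int(\mathcal Au)^2d\pi=\int\big(\|\nabla^2u\|^2+\langle\nabla_x^2W\,\nabla u,\nabla u\rangle\big)d\pi .$$
With $e=(\nabla u,1)\in\mathbb R^{d+1}$, it follows that
$$\begin{aligned}
\Psi''(t)+\int(h-\mathcal Au)^2d\pi&=\int\big(\langle\nabla^2_{(x,t)}W\,e,e\rangle+\|\nabla^2u\|^2\big)d\pi\\
&\ge\int\big((1-w)\|\nabla u\|^2+\|\nabla^2u\|^2\big)d\pi\ \ge0,
\end{aligned}$$
by Lemma 2.1 with $v=\nabla u$.

The functions $\mathcal Au$ are dense among the functions of mean zero in $L^2(\pi)$. Indeed, if $f\in L^2(\pi)$ is orthogonal to all of them, then $f$ is smooth and $\mathcal Af=0$, by elliptic regularity. Hence $\int\|\nabla(\zeta f)\|^2d\pi=\int f^2\|\nabla\zeta\|^2d\pi$ for $\zeta\in C_c^\infty$. Taking cutoffs that equal $1$ on increasing balls, with gradients tending uniformly to $0$, shows that $f$ is constant. Therefore $\Psi''(t)\ge0$.

We have shown that $t\mapsto\int e^{-\chi-\phi(G_t)}d\mu_k$ is log-concave on $[0,1]$. Letting $k\to\infty$ gives
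$$\int e^{-\phi(\hat g_t)}d\mu\ge\mu(A_0)^{1-t}\mu(A_1)^t .$$
Finally, replace $\phi$ by $j\phi$ and let $j\to\infty$. The left side tends to $\mu\{\hat g_t\le0\}\le\mu(C)$. □

## 3 The Convexity Principle in Probability for Weakly Convex Multifunctions

For a closed multifunction $F:X\rightrightarrows Y$ and a probability measure $\mu$ on $X$, put
$$p(y)=\mu\{x:y\in F(x)\},\qquad p_s(y)=\mu\{x:B[y,s]\subseteq F(x)\}.$$
Both sets are closed.

**Theorem 3.1.** *Let $F$ be closed and $\rho$-weakly convex, and let $\mu$ be $\sigma$-strongly log-concave.*

(a) *If $p_s(y_0)\ge q$ and $p_s(y_1)\ge q$, then for all $t\in(0,1)$,*
$$p((1-t)y_0+ty_1)\ge(1-\theta)\,p(y_0)^{1-t}p(y_1)^t .$$

(b) *Suppose that $\theta<1$ and that $p_s\ge q$ on a convex set $D\subseteq Y$ of diameter at most $\Delta$, where $\Delta\ge s$. Put $N=5L+2\log_2(\Delta/s)$. Then there is a log-concave function $\hat p$ on $D$ such that*
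$$(1-N\theta)\,\hat p\le p\le\hat p .$$
*In particular, $p\ge(1-N\theta)\alpha$ on the convex hull of $\{y\in D:p(y)\ge\alpha\}$, for every $\alpha\in(0,1]$.*

We deduce this from a scalar version.

**Theorem 3.2.** *Let $\mu$ be $\sigma$-strongly log-concave on $X$, and let $g$ be a $\rho$-family. For $i=0,1$, let $S_i\subseteq A_i$ be Borel sets such that $g_i\le0$ on $A_i$, $g_i\le-s$ on $S_i$, and $\mu(S_i)\ge q$. Then*
$$\mu(C)\ge(1-\theta)\,\mu(A_0)^{1-t}\mu(A_1)^t$$
*for every $t\in(0,1)$ and every Borel set $C\supseteq\{g_t\le0\}$.*

*Proof.* After rescaling $x$ and $g$, we have $\rho=\sigma=1$ and $s=L$. We may assume $\theta<1$, that is, $L>36\lambda$.

Fix $\delta\in(0,q/2)$. Choose compact subsets $E_1,E_2,E_3,E_4$ of $A_0,A_1,S_0,S_1$, respectively, each losing less than $\delta$ in measure. Choose an open set $O\supseteq C$ with $\mu(O)<\mu(C)+\delta$. Choose a compact convex set $K$ that contains every $E_j$ and has $\mu(K)>1-\delta$.

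*Step 1: reduction to dimension four.* Put $\gamma(x)=e^{-\|x\|^2/2}$, $f_0=1$, and $f_j=(1_{E_j}-\mu(E_j))\gamma$ for $1\le j\le4$. Let $\mathcal M$ be the set of log-concave probability measures $\omega$ on $K$ such that $\int f_j\,d\omega\ge0$ for all $j$. It is weakly compact, by (F1) and the upper semicontinuity of the $f_j$. The functional
$$J(\omega)=\int\Big(1_O-\frac{\mu(O)}{\mu(K)}\Big)\gamma\,d\omega$$
is lower semicontinuous. The normalization of $\gamma^{-1}\mu|_K$ belongs to $\mathcal M$ and has $J\le0$.

Among the minimizers of $J$ on $\mathcal M$, choose one, $\omega$, whose barycenter has the largest norm. This is possible because the square of that norm is the continuous functional $\iint\langle x,x'\rangle\,d\omega\,d\omega$.

Suppose that the support of $\omega$ contains six affinely independent points. Choose a continuous linear map $P:X\to\mathbb R^5$ that keeps them affinely independent. By (F1), the image of $\omega$ under $P$ is absolutely continuous. Hence the odd map
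$$(u,u_0)\longmapsto\Big(\int f_j(x)\operatorname{sign}(\langle u,Px\rangle+u_0)\,d\omega\Big)_{j=0}^4$$
from the unit sphere of $\mathbb R^5\times\mathbb R$ to $\mathbb R^5$ is continuous. By the Borsuk–Ulam theorem, it has a zero.

The corresponding hyperplane bisects $\omega$ and all four constraint integrals. The two conditional measures $\omega_\pm$ therefore belong to $\mathcal M$ and have average $\omega$, so both minimize $J$. Their barycenters are distinct, since they lie on opposite sides of the hyperplane. One of them thus has larger norm than the barycenter of $\omega$, a contradiction.

Let $\mu_*$ be the normalization of $\gamma\omega$. It is $1$-strongly log-concave, its support spans an affine space of dimension $d\le4$, and
$$\mu_*(E_j)\ge\mu(E_j)\quad(1\le j\le4),\qquad\mu_*(C)\le\frac{\mu(C)+\delta}{1-\delta}. \tag{3.1}$$

*Step 2: truncation.* We claim that
$$\mu_*(C)\ge(\mu(E_1)-q\theta)_+^{1-t}\,(\mu(E_2)-q\theta)_+^t . \tag{3.2}$$
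If $d=0$, then $\mu_*$ is carried by a point of $S_0\cap S_1\subseteq C$, and the claim is clear.

Otherwise, identify the affine space isometrically with $\mathbb R^d$, placing the origin at the barycenter of $\mu_*$, and restrict all sets and functions to it. This changes $\|x\|^2$ by an affine function. Thus $g$ is still a $1$-family and $\mu_*$ is still $1$-strongly log-concave. Put
$$r=2+\sqrt{2\lambda},\qquad R=\sqrt{2(L-2\lambda)}-r .$$
Since $\lambda\ge2$ and $L>36\lambda$, we have $R\ge r$. Furthermore, $\lambda+\frac12(R+r)^2=L-\lambda<L$, and
$$\tfrac12(R-2)^2\ge\big(\sqrt{L-2\lambda}-3\sqrt\lambda\big)^2\ge L+7\lambda-6\sqrt{\lambda L}.$$
By (F2) and (3.1),
$$\mu_*\{\|x\|>R\}\le q\theta,\qquad\mu_*(E_j\cap B[0,r])>\frac q2-e^{-\lambda}>e^{-\lambda}\quad(j=3,4).$$

Apply Theorem 2.2 to $\mu_*$ conditioned on $B[0,R]$, with the sets $E_1$, $E_2$, $E_3\cap B[0,r]$ and $E_4\cap B[0,r]$. Multiplying its conclusion by $\mu_*(B[0,R])$ gives (3.2).

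Now combine (3.1) and (3.2), and let $\delta\to0$. Since $\mu(A_i)\ge q$, we have $\mu(A_i)-q\theta\ge(1-\theta)\mu(A_i)$, and the result follows. □

*Proof of Theorem 3.1.* Define
$$G(x,y)=\sup_{\|y^*\|=1}\ \inf_{w\in F(x)}\langle y^*,y-w\rangle .$$
By (1.2), the function $G(x,y)+\frac\rho2\|x\|^2$ has a convex epigraph. The values of $F$ are closed and convex. By the separation theorem, for $r\ge0$,
$$G(x,y)\le-r\iff B[y,r]\subseteq F(x).$$
Part (a) is therefore Theorem 3.2 for $g(x,t)=G(x,(1-t)y_0+ty_1)$.

For (b), let $\hat p(y)$ be the supremum of $\prod p(y_i)^{t_i}$ over all finite convex combinations $y=\sum t_iy_i$ with $y_i\in D$. This function is log-concave and majorizes $p$. To bound it from above, we use Maurey's sampling method [15]. Rescale the norm of $Y$ so that $\rho\sigma^2=1$ and $s=L$. We have $L>36\lambda\ge72$, and we may assume $N\theta<1$.

Fix a combination $y=\sum t_iy_i$. Let $\eta_k$ be the average of $2^k$ independent random points, each equal to $y_i$ with probability $t_i$. Applying (a) $k$ times and then Jensen's inequality gives
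$$(1-\theta)^k\prod p(y_i)^{t_i}\le\exp\mathbb E\log p(\eta_k)\le\mathbb E\,p(\eta_k). \tag{3.3}$$
Put $\delta=e^{-L}$, so that $\lambda\delta\le\theta$ and $\delta\le q\theta$. Let $k$ be the least integer with $2^k\ge\Delta^2\delta^{-3}$. Consider the Borel set
$$A=\{x:\mathbb P(\eta_k\in F(x))>\delta\},$$
which satisfies $\mathbb E\,p(\eta_k)\le\mu(A)+\delta$.

If $G(x,y)>\delta$, there is a unit functional $y^*$ with $\langle y^*,y-w\rangle>\delta$ for all $w\in F(x)$. Chebyshev's inequality then gives $\mathbb P(\eta_k\in F(x))\le\Delta^22^{-k}\delta^{-2}\le\delta$. Hence $G(\cdot,y)\le\delta$ on $A$.

Let $S=\{G(\cdot,y)\le-L\}$. Apply Theorem 3.2 with
$$g_t=G(\cdot,y)-(1-t)\delta+t,\qquad A_0=A\cup S,\qquad A_1=S_0=S_1=S .$$
The margin is $L-1$, so the error is at most $e\theta<3\theta$. At $t=\delta/(1+\delta)$ we obtain
$$p(y)\ge(1-3\theta)\,q^{\delta}\mu(A)\ge(1-4\theta)\mu(A).$$
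Since $\delta\le\theta p(y)$, it follows that $\mathbb E\,p(\eta_k)\le p(y)/(1-5\theta)$. By (3.3),
$$p(y)\ge(1-(k+5)\theta)\prod p(y_i)^{t_i}.$$
Finally, $k+5\le6+2\log_2L+3L\log_2e+2\log_2(\Delta/s)\le N$, because $L>72$. □

For Polyak's class of smooth mappings, Theorem 3.2 gives an approximate Brunn–Minkowski inequality for the image measure.

**Corollary 3.3.** *Let $f:X\to Y$ have a $\rho$-Lipschitz derivative, and let $\xi$ be $\sigma$-strongly log-concave. Let $C_0,C_1\subseteq Y$ be closed convex sets with $\mathbb P\{B[f(\xi),s]\subseteq C_i\}\ge q$. For $t\in(0,1)$, let $C_t$ be the closure of $(1-t)C_0+tC_1$. Then*
$$\mathbb P\{f(\xi)\in C_t\}\ge(1-\theta)\,\mathbb P\{f(\xi)\in C_0\}^{1-t}\,\mathbb P\{f(\xi)\in C_1\}^t .$$

*Proof.* Apply Theorem 3.2 to the $\rho$-family $g(x,t)=\sup_{\|y^*\|=1}\inf_{w\in C_t}\langle y^*,f(x)-w\rangle$. □

From now on, $\Phi$ denotes the standard normal distribution function.

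**Example 3.4.** (a) *The exponent in Theorem 3.1 is optimal.* Let $\mu=N(0,1)$, and give $Y=\mathbb R^2$ the maximum norm. For $L>0$, put $b=1+\sqrt{2L+1}$ and $h=1/(2b)$. The multifunction
$$F(x)=\big(-\infty,\tfrac12(x-b)^2\big]\times\big(-\infty,\tfrac12(x+b)^2\big]$$
is closed and $1$-weakly convex. Let $y_0=(h^2/2,0)$ and $y_1=(0,h^2/2)$. For $|x|\le1$ we have $B[y_i,L]\subseteq F(x)$, so the hypotheses hold with $s=L$ and $q=1/2$. Now
$$1-p(y_i)=\int_{-h}^h\Phi'(b+u)\,du\le2h\cosh(\tfrac12)\,\Phi'(b).$$
On the other hand, the convexity of $\Phi'$ on $[1,\infty)$ gives
$$1-p\Big(\frac{y_0+y_1}2\Big)=2\int_{-h/\sqrt2}^{h/\sqrt2}\Phi'(b+u)\,du\ge2\sqrt2\,h\,\Phi'(b).$$
Thus the value at the midpoint is below $p(y_0)=p(y_1)$ by at least $h\Phi'(b)/2$. This equals $\exp(-L-O(\sqrt L))$ as $L\to\infty$. In particular, the upper level sets of $p$ need not be convex.

(b) *Regularity cannot replace the margin.* The multifunction $F(x)=[x-x^2/2,\,x+x^2/2]$ satisfies the hypotheses of Theorem 1.1 at $(0,0)$. Let $\mu$ be a nondegenerate Gaussian measure conditioned on $[-\varepsilon,\varepsilon]$, with $\varepsilon<1$. Then $p(0)=0$, whereas $p(\pm\varepsilon/2)>0$.

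For isotropic Gaussian noise and a global descent direction, the error can be expressed through the radius of Theorem 1.1.

**Theorem 3.5.** *Let $F:\mathbb R^n\rightrightarrows Y$ be closed and $\rho$-weakly convex. Suppose that for some unit vector $v$ and some $\nu>0$,*
$$F(x)+\nu\tau B_Y\subseteq F(x+\tau v)\qquad(x\in\mathbb R^n,\ \tau\ge0). \tag{3.4}$$
*Put $\varepsilon_0=\nu/\rho$, and let $\mu=N(a,\sigma^2I)$ with $\sigma\le\varepsilon_0/2$. Then there is a log-concave function $\hat p$ on all of $Y$ such that*
$$p\le\hat p\le p+\Phi(2-\varepsilon_0/\sigma).$$

*Proof.* Rescale so that $a=0$ and $\sigma=1$, and write $R\ge2$ for the new value of $\nu/\rho$. Put $\Lambda=\log\Phi$, $k=\Lambda'$ and $c_0=2-R$.

*Step 1: an inequality on the line.* By [18], the function $k$ is convex and $-1<k'<0$. Define
$$r(c)=-\frac{2\Lambda(c)}{k(c)}=2\int_0^\infty\frac{k(c+u)}{k(c)}\,du .$$
Since $(\log k)''=-1-k'<0$, the function $r$ is nonincreasing. Since $k'>-1$, we have $r\ge k$.

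For $c\le0$, convexity gives $k(c)\ge k(0)+\frac2\pi|c|$, where $k(0)=\sqrt{2/\pi}$. It also gives the first inequality in
$$-2\Lambda(c)\le2\log2+|c|\big(k(c)+k(0)\big)\le(|c|+2)k(c).$$
Consequently, $k(c)\le r(c)\le R$ for all $c\ge c_0$.

For such $c$, consider $e(u)=k(c+u)/k(c)-(1-u/R)_+$. This function is convex on $(-\infty,R]$, zero at $0$, and positive on $[R,\infty)$. Moreover, $\int_0^\infty e\le0$. Hence $e\le0$ on some interval $[0,u_0]$ and $e\ge0$ elsewhere. It follows that $\int_0^ue\le0$ for every real $u$. Equivalently,
$$\frac{\Lambda(h)-\Lambda(c)}{k(c)}\le(u-c)-\frac{(u-c)^2}{2R},\qquad u=\min\{h,c+R\},\quad h\in\mathbb R. \tag{3.5}$$

*Step 2: integration over the other coordinates.* Choose coordinates $x=(u,z)\in\mathbb R\times\mathbb R^{n-1}$ with $v=(-1,0)$. By (3.4), $F^{-1}(y)=\{u\le H_y(z)\}$ for an upper semicontinuous function $H_y$ with values in $[-\infty,\infty]$.

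Fix a convex combination $y=\sum t_iy_i$ with $t_i>0$. Bars and $\operatorname{Var}$ denote means and mean square deviations for these weights. By induction on the number of points, (1.2) gives
$$\sum t_iF(x_i)\subseteq F(\bar x)+\tfrac\rho2\operatorname{Var}(x_i)B_Y.$$
Together with (3.4), this shows that for all real $u_i\le H_{y_i}(z_i)$,
$$H_y(\bar z)\ge\bar u-\frac{\operatorname{Var}(u_i)+\operatorname{Var}(z_i)}{2R}. \tag{3.6}$$

The function $\tilde\Lambda(h)=\Lambda(\max\{h,c_0\})$ is nondecreasing and $R$-Lipschitz. We claim that, for all real $h_i\le H_{y_i}(z_i)$,
$$\tilde\Lambda(H_y(\bar z))+\tfrac12\operatorname{Var}(z_i)\ge\sum t_i\Lambda(h_i). \tag{3.7}$$
Write the right side as $\Lambda(c)$. If $c\le c_0$, the claim is immediate. Otherwise take $u_i=\min\{h_i,c+R\}$. Averaging (3.5) and using $\operatorname{Var}(u_i)\le\sum t_i(u_i-c)^2$ gives $\bar u-\operatorname{Var}(u_i)/(2R)\ge c$. Then (3.6) and the Lipschitz bound prove (3.7).

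Let $h_i$ increase to $H_{y_i}(z_i)$; if one of these values is $-\infty$, the resulting inequality is trivial. Since $\operatorname{Var}(z_i)=\sum t_i\|z_i\|^2-\|\bar z\|^2$, (F4) applies to the functions
$$\max\{\Phi(H_y(z)),\Phi(c_0)\}\,e^{-\|z\|^2/2}\qquad\text{and}\qquad\Phi(H_{y_i}(z))\,e^{-\|z\|^2/2}.$$
It yields $\prod p(y_i)^{t_i}\le p(y)+\Phi(c_0)$. Define $\hat p(y)$ as the supremum of these products. □

**Remark 3.6.** Condition (3.4) bounds the inner norms in Theorem 1.1 by $1/\nu$, so $\varepsilon_0$ is the corresponding radius.

(a) *The deterministic principle is the limit $\sigma\to0$.* Let $F=f+\mathbb R^m_+$ satisfy the hypotheses of Theorem 3.5, with $f:\mathbb R^n\to\mathbb R^m$ continuous. Let $y_i\in F(x_i)$ and $\|x_i-a\|\le\varepsilon<\varepsilon_0$. The points $x_i+\tau v$, $\tau>0$, are interior to $F^{-1}(y_i)$, so
$$\liminf_{\sigma\to0}2\sigma^2\log p(y_i)\ge-\varepsilon^2 .$$
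The error in Theorem 3.5 is of smaller order, so the same bound holds at every convex combination $y$ of the $y_i$. The closed set $F^{-1}(y)$ must then meet $B[a,\varepsilon]$. Thus $F(B[a,\varepsilon])$ is convex.

(b) *The exponent $\varepsilon_0^2/2\sigma^2$ is optimal.* Take $n=1$, $a=0$ and $F(x)=[f(x),\infty)$, where $f'(x)=\nu+\rho(b-x)_+$ and $b<-\varepsilon_0$. For $y<f(b)$, the function $-2\sigma^2\log p(y)$ tends to $(f^{-1}(y))^2$. This limit is strictly concave, since its second derivative is $2(\nu+\rho b)/(f')^3$. Hence, for $x_0<x_1<b$, at the midpoint of $f(x_0)$ and $f(x_1)$ every log-concave majorant exceeds $p$ by at least
$$\exp\big(-(x_0^2+x_1^2+o(1))/4\sigma^2\big).$$
The numbers $b,x_0,x_1$ can be taken arbitrarily close to $-\varepsilon_0$.

## 4 Application: Local Programming with a Chance Constraint

Let $B=B[\bar z,\varepsilon]$ be a ball in a Hilbert space $Z$, and let $\xi$ be $\sigma$-strongly log-concave in $X$. Let $f_0:B\to\mathbb R$ and $c:X\times B\to\mathbb R$, with $c$ Borel in its first variable. The function $c$ may be the maximum of any number of constraints. For $\alpha\in(0,1)$, consider
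$$\begin{aligned}&\min f_0(z)\\&\mathbb P\{c(\xi,z)\le0\}\ge\alpha,\\&\|z-\bar z\|\le\varepsilon,\end{aligned} \tag{4.1}$$
and denote its infimum by $\operatorname{val}(\alpha)$. The chance constraint can be written $Q_\alpha(z)\le0$, where
$$Q_\alpha(z)=\min\{r:\mathbb P\{c(\xi,z)\le r\}\ge\alpha\}.$$
The next theorem bounds the duality gap by the effect of lowering the confidence level from $\alpha$ to $(1-\theta)\alpha$.

**Theorem 4.1.** *Let $0<q<\alpha<1$ and $\theta<1$, and put $\alpha'=(1-\theta)\alpha$. Assume that*

(i) *$f_0(z)+\frac\rho2\|z\|^2$ and $c(x,z)+\frac\rho2(\|x\|^2+\|z\|^2)$ are convex;*

(ii) *$Q_\alpha-Q_q\ge s$ on $B$.*

*Then, for $z_0,z_1\in B$, $t\in(0,1)$ and $z_t=(1-t)z_0+tz_1$,*
$$Q_{\alpha'}(z_t)\le(1-t)Q_\alpha(z_0)+tQ_\alpha(z_1)+\frac\rho2t(1-t)\|z_0-z_1\|^2. \tag{4.2}$$
*Assume in addition that*

(iii) *there are a unit vector $w\in Z$ and $\nu\ge\rho\varepsilon$ such that $h(z+\tau w)\le h(z)-\nu\tau$ for $h=f_0$ and $h=Q_{\alpha'}$, whenever $\tau\ge0$ and $z,z+\tau w\in B$;*

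(iv) *$Q_\alpha$ is negative at some point of $B$.*

*Then there is a multiplier $\beta\ge0$ such that*
$$\operatorname{val}(\alpha')\le\inf_{z\in B}\big(f_0(z)+\beta Q_\alpha(z)\big)\le\operatorname{val}(\alpha). \tag{4.3}$$

*Proof.* Write $\delta_t=t(1-t)\|z_0-z_1\|^2$. By (i),
$$g(x,t)=c(x,z_t)-(1-t)Q_\alpha(z_0)-tQ_\alpha(z_1)-\frac\rho2\delta_t$$
is a $\rho$-family. We have $\mathbb P\{g_i(\xi)\le0\}\ge\alpha$, and (ii) gives $\mathbb P\{g_i(\xi)\le-s\}\ge q$. Theorem 3.2 yields (4.2).

As in [14], the curvature of the ball now absorbs the quadratic term. The point $z=z_t+\frac{\rho\delta_t}{2\nu}w$ satisfies
$$\|z-\bar z\|\le\sqrt{\varepsilon^2-\delta_t}+\frac{\delta_t}{2\varepsilon}\le\varepsilon .$$
By (i), (iii) and (4.2),
$$f_0(z)\le(1-t)f_0(z_0)+tf_0(z_1),\qquad Q_{\alpha'}(z)\le(1-t)Q_\alpha(z_0)+tQ_\alpha(z_1). \tag{4.4}$$

The second inequality in (4.3) holds for every $\beta\ge0$. For the first, put $m=\operatorname{val}(\alpha')$. By (iv), $m<+\infty$, and we may assume $m>-\infty$.

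If $Q_\alpha(z_0)<0<Q_\alpha(z_1)$, choose $t$ so that the last expression in (4.4) vanishes. Then $f_0(z)\ge m$, which gives
$$\frac{m-f_0(z_1)}{Q_\alpha(z_1)}\le\frac{f_0(z_0)-m}{-Q_\alpha(z_0)}. \tag{4.5}$$
Let $\beta$ be the infimum of the right side over all $z_0\in B$ with $Q_\alpha(z_0)<0$. It is finite and nonnegative, by (iv) and because $f_0\ge m$ wherever $Q_\alpha\le0$. The inequality $f_0+\beta Q_\alpha\ge m$ then holds where $Q_\alpha\le0$, and (4.5) gives it where $Q_\alpha>0$. □

**Remark 4.2.** Condition (iii) plays the role of the regularity condition $m(a)>0$ in [14]. It holds for $Q_{\alpha'}$ if it holds for every $c(x,\cdot)$.

To check (ii), suppose that $\xi\sim N(a,\sigma^2I)$ in $\mathbb R^n$ and that each $c(\cdot,z)$ decreases at rate $\nu_1$ along some unit vector, which may depend on $z$. By the Neyman–Pearson lemma, translating a set $A$ by a distance $\tau$ lowers $\Phi^{-1}(\mathbb P\{\xi\in A\})$ by at most $\tau/\sigma$. Hence (ii) holds with
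$$s=\nu_1\sigma\big(\Phi^{-1}(\alpha)-\Phi^{-1}(q)\big).$$
For fixed $\rho,\nu_1,\alpha,q$, the loss $\theta$ is then exponentially small in $1/\sigma$, uniformly in the dimensions of the noise and of the decision.
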